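# Competitive on-line regression beyond the leading term

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantee for on-line linear regression with bounded responses, due to Vovk and to Azoury and Warmuth, bounds the regret by a log-determinant of size $n\ln T+O(1)$. We replace it by an average of smaller log-determinants, each counting only the trials at which the competitor's prediction is small, and prove that the resulting worst-case bounds are optimal. This determines the minimax regret to within an additive constant for signals chosen adaptively from *any* compact set. The second-order term is given by a volume and ranges from $0$ to $-n\ln\ln T$; for fitting a straight line on a self-similar Cantor set of dimension $\beta$ it is $-(1-\beta)\ln\ln T$. For finite sets and for star-shaped sets, including all norm balls, we find the minimax regret to within $o(1)$.

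## 1 Introduction

### 1.1 Problem

Whoever predicts with linear functions usually knows what kind of explanatory variables to expect. (Are they Boolean? Do they fill a ball? Are they powers of a single variable?) The standard loss bounds hardly notice the difference: with $n$ variables and $T$ trials they all have the form $n\ln T+O(1)$. Our problem is the following: **given the set of possible signals, find how far the best prediction strategy can be made to fall behind the best linear rule, with an error that stays bounded, or even vanishes, as $T$ grows**.

We use the protocol and terminology of Vovk [20]. At trial $t$ Nature announces a signal $x_t\in\mathcal X$, Statistician predicts $\gamma_t\in\mathbb R$, and Nature announces a response $y_t\in[-Y,Y]$. Both players see all earlier moves. The set $\mathcal X\subset\mathbb R^n$ is compact and spans $\mathbb R^n$. The norm $\|\cdot\|$ is Euclidean, and $X=\max_{x\in\mathcal X}\|x\|$. Put

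$$L_T(\text{Statistician})=\sum_{t=1}^T(y_t-\gamma_t)^2,\qquad L_T(\theta)=\sum_{t=1}^T(y_t-\theta\cdot x_t)^2 .$$

The *regret* with respect to a penalty $\varphi:\mathbb R^n\to[0,\infty]$ is

$$L_T(\text{Statistician})-\inf_\theta\bigl(L_T(\theta)+\varphi(\theta)\bigr).$$

We assume that $\varphi(0)=0$, that $\varphi$ is continuous at $0$ and almost everywhere, and that $\varphi(\theta)\ge c\|\theta\|-1/c$ for some $c>0$. This covers both cases considered in [20]: the penalty $a\|\theta\|^2$, and the penalty equal to $0$ on a ball and $\infty$ outside it.

The *minimax regret* $\mathcal R_T$ is the infimum, over Statistician's strategies, of the worst-case regret at trial $T$ when $Y=1$. Other values of $Y$ reduce to this one by rescaling. All asymptotics are for $T\to\infty$ with $\mathcal X$ and $\varphi$ fixed.

### 1.2 Linear regression

Theorem 1 of [20] states that the Aggregating Algorithm for Regression (AAR) with parameter $a>0$ satisfies, for all $T$ and $\theta$,

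$$L_T(\mathrm{AAR})\le L_T(\theta)+a\|\theta\|^2+Y^2\ln\det\Bigl(I+\frac1a\sum_{t=1}^Tx_tx_t'\Bigr).\tag{1}$$

By Theorem 2 of [20] the leading term $nY^2\ln T$ is optimal, so a worst-case improvement has to come from the later terms.

There is room for one. A response with mean $z$ has variance at most $Y^2-z^2$, whereas (1) charges $Y^2$ at every trial. To collect the full charge against $\theta$, Nature needs signals that are nearly orthogonal to $\theta$ and yet span the whole space. Whether she can find them depends on $\mathcal X$, and we obtain the following answers.

| Signal set | Minimax regret $\mathcal R_T$ |
|---|---|
| any compact set | $n\ln T+2\ln V_T+O(1)$, with the volume $V_T$ defined in (5) |
| star-shaped set | $n\ln T+\text{const}+o(1)$, with the constant given in (8) |
| finite set | $n\ln T-n\ln\ln T+\text{const}+o(1)$, with the constant given in (9) |

### 1.3 This paper

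Section 2 collects two tools. The results are stated in Section 3 and proved in Section 4. Earlier work, including the sources of the techniques we borrow, is reviewed in Section 5, and Section 6 discusses limitations.

## 2 Aggregating Algorithm

### 2.1 Generic bound

Consider a pool of strategies whose real-valued predictions depend measurably on an index $m$. Let $L_T^m$ be their cumulative losses and $Q$ a prior distribution. If $|y_t|\le Y$, the Aggregating Algorithm (AA) with learning rate $1/(2Y^2)$ guarantees, for all $T$,

$$L_T(\mathrm{AA})\le-2Y^2\ln\int e^{-L_T^m/(2Y^2)}\,Q(dm).\tag{2}$$

This is inequality (7) of [20] combined with Lemmas 2 and 3 of that paper.

### 2.2 A result about determinants

We write $A\succeq B$ when $A-B$ is positive semidefinite.

**Lemma 1** *Let $B_0$ be positive definite, $B_t=B_{t-1}+s_ts_t'$, $\ell_t=\ln\det B_t-\ln\det B_{t-1}$ and $u_t\ge0$, for $t=1,\dots,k$. Then*

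$$\ln\det B_0+\sum_{t=1}^k(1-u_t)^+\ell_t\le\int_0^1\ln\det\Bigl(B_0+\sum_{t:\,u_t\le u}s_ts_t'\Bigr)du,$$

*with equality if $u_1\le\dots\le u_k$.*

**Proof** The sum on the left equals $\int_0^1\sum_{t:u_t\le u}\ell_t\,du$. Fix $u$ and delete the vectors $s_t$ with $u_t>u$. Since $\ell_t=\ln(1+s_t'B_{t-1}^{-1}s_t)$, the remaining increments can only increase, and the new increments telescope. If the $u_t$ are non-decreasing, only a final segment is deleted and the remaining increments do not change. ∎

## 3 Regression: results

### 3.1 Explicit algorithm

Fix $a>0$ and a centre $m\in\mathbb R^n$. *Damped regression*, $\mathrm{DR}(a,m)$, starts from $A=aI$ and $b=am$ and does the following at trial $t$:

1. read $x_t$ and find $h_t\ge0$ such that $h_t(1+h_t)=x_t'A^{-1}x_t$;
2. add $\alpha_tx_tx_t'$ to $A$, where $\alpha_t=1/(1+h_t)$;
3. predict $\gamma_t=b'A^{-1}x_t$;
4. read $y_t$ and add $y_tx_t$ to $b$.

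With $m=0$ this is the forward recursion of Malek and Bartlett [15]; with $m=0$ and $\alpha_t=1$ it would be the AAR. It needs $O(n^2)$ operations per trial and no knowledge of $X$, $Y$ or $T$.

*Aggregated damped regression*, $\mathrm{ADR}(a,Q)$, is the AA applied to the pool $\{\mathrm{DR}(a,m):m\in\mathbb R^n\}$ with prior $Q$.

### 3.2 Upper bounds

**Theorem 1** *If $\|x_t\|\le X$ and $|y_t|\le Y$ for all $t$, then, for all $T$ and $\theta$,*

$$L_T(\mathrm{DR}(a,m))\le L_T(\theta)+a\|\theta-m\|^2+\int_0^{Y^2}\ln\det\Bigl(I+\frac1a\sum_{t\le T:\,(\theta\cdot x_t)^2\le u}x_tx_t'\Bigr)du+\frac{nX^2Y^2}{a}.\tag{3}$$

*The same bound holds for $\mathrm{ADR}(a,Q)$ with $a\|\theta-m\|^2$ replaced by*

$$-2Y^2\ln\int e^{-a\|\theta-m\|^2/(2Y^2)}\,Q(dm).$$

Without the restriction on $t$, the integral in (3) would be the last term of (1). The price of the restriction is the constant $nX^2Y^2/a$. We will make it negligible by taking $a$ large and spreading out the prior $Q$.

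**Remark 1** Milder damping improves (1) on every sequence, with no extra constant and no bound on the signals. Take $m=0$, define $h_t$ by $h_te^{h_t}=x_t'A^{-1}x_t$, and put $\alpha_t=(1-e^{-h_t})/h_t$, with $\alpha_t=1$ if $x_t=0$. Then $\alpha_t<1$ whenever $x_t\ne0$, and the loss is at most

$$L_T(\theta)+a\|\theta\|^2+Y^2\ln\det\Bigl(I+\frac1a\sum_{t=1}^T\alpha_tx_tx_t'\Bigr)-\sum_{t=1}^T(1-\alpha_t)(\theta\cdot x_t)^2.\tag{4}$$

The worst-case bounds involve three characteristics of $\mathcal X$. Define the *slab*

$$\mathcal X(\theta,u)=\{x\in\mathcal X:(\theta\cdot x)^2\le u\}.$$

For compact $S$ let $\Delta(S)$ be the maximum of $|\det(s_1,\dots,s_n)|$ over $s_i\in S$, with $\Delta(\emptyset)=0$. The function

$$f(\theta,u)=\ln\frac{\Delta(\mathcal X)}{\Delta(\mathcal X(\theta,u))}\in[0,\infty]$$

measures how badly the slab spans the space. Our first characteristic is

$$V_T=\operatorname{vol}\Theta_T,\qquad\Theta_T=\Bigl\{\theta:\ \|\theta\|\le\frac1X,\ \int_{1/\ln T}^\infty f(\theta,u)\,du\le1\Bigr\}.\tag{5}$$

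The set $\Theta_T$ is closed, since $f$ is lower semicontinuous. For $T\ge3$ it contains the ball of radius $1/(X\sqrt{\ln T})$, so

$$-n\ln\ln T-O(1)\le2\ln V_T\le O(1).$$

The second characteristic is the value of a concave problem of experimental design:

$$W(\theta)=\sup_\mu\int_0^1\ln\det M_\mu(\theta,u)\,du,\qquad M_\mu(\theta,u)=\int_{\mathcal X(\theta,u)}xx'\,\mu(dx),\tag{6}$$

where $\mu$ ranges over the probability distributions on $\mathcal X$. In particular, $W(0)$ is the value of the classical D-optimal design problem [12].

The third, defined for finite $\mathcal X$, is

$$\omega(\theta)=\min_B\sum_{x\in B}(\theta\cdot x)^2,$$

where $B$ ranges over the bases of $\mathbb R^n$ contained in $\mathcal X$. We call $\mathcal X$ *star-shaped* if $s\mathcal X\subseteq\mathcal X$ for all $s\in[0,1]$.

**Theorem 2** *The following bounds hold, and are attained by the ADR with suitable $a$ and $Q$.*

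*(a) For every $\mathcal X$,*

$$\mathcal R_T\le n\ln T+2\ln V_T+O(1).\tag{7}$$

*(b) If $\mathcal X$ is star-shaped,*

$$\mathcal R_T\le n\ln\frac T{2\pi}+2\ln\int_{\mathbb R^n}e^{(W(\theta)-\varphi(\theta))/2}\,d\theta+o(1).\tag{8}$$

*(c) If $\mathcal X$ is finite,*

$$\mathcal R_T\le n\ln\frac T{2\pi\ln T}+W(0)+2\ln\int_{\mathbb R^n}e^{-\omega(\theta)/2}\,d\theta+o(1).\tag{9}$$

*Both integrals are positive and finite.*

Notice that (9) does not involve the penalty.

**Remark 2** The parameters in Theorem 2 depend on $T$, but little is lost when $T$ is unknown. For every $\epsilon>0$, a single strategy comes within $\epsilon$ of (8) for all large $T$. A single strategy also attains (7) for all large $T$ with an additional term $4\ln\ln\ln T$.

### 3.3 Lower bounds

**Theorem 3** *Each of (7), (8) and (9) holds with equality, under the corresponding assumption on $\mathcal X$.*

Nature's strategy has two stages. She first spends $o(T)$ trials locating a regression function $\theta$. She then presents a design suited to $\theta$, starting with the signals most nearly orthogonal to it.

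### 3.4 Comparisons with the AAR

For $Y=1$, the worst-case value of the last term of (1) is $n\ln(T/a)+W(0)+o(1)$. For the same penalty $a\|\theta\|^2$, formula (8) reads

$$\mathcal R_T=n\ln\frac Ta+2\ln\mathbf E\,e^{W(\theta)/2}+o(1),\qquad\theta\sim\mathcal N(0,I/a).$$

This constant is strictly smaller, because $W(\theta)<W(0)$ for $\theta\ne0$. Indeed, $\ln\det M_\mu(\theta,u)$ never exceeds $W(0)$, and it tends to $-\infty$ uniformly in $\mu$ as $u\to0$, since $\theta'M_\mu(\theta,u)\theta\le u$. For general $\mathcal X$, the gain over (1) tends to infinity exactly when $V_T\to0$.

The following examples are derived in Subsection 4.5.

**Boolean signals.** For $\mathcal X=\{0,1\}^n$ the gain over (1) is $n\ln\ln T+O(1)$. For $n=2$,

$$\mathcal R_T=2\ln T-2\ln\ln T+\ln\tfrac34+o(1).$$

**Cantor sets.** Let $\mathcal C$ be obtained from $[0,1]$ by repeatedly keeping the two end portions of relative length $q\le1/2$. Its dimension is $\beta=\ln2/\ln(1/q)$. For $\mathcal X=\{(1,s):s\in\mathcal C\}$,

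$$\mathcal R_T=2\ln T-(1-\beta)\ln\ln T+O(1).$$

**Polynomials.** For $\mathcal X=\{(1,s,\dots,s^d):|s|\le1\}$ with $d\ge1$,

$$\mathcal R_T=(d+1)\ln T+O(1).$$

So the bound for polynomials in [20] is optimal up to a constant for $d\ge1$, although by (9) it is not for $d=0$.

**The interval.** For $\mathcal X=[-1,1]$,

$$W(\theta)=\begin{cases}\theta^2\ln\theta^2+(1-\theta^2)\ln(1-\theta^2)-2\theta^2,&\theta^2\le1/2,\\-\ln(4e\theta^2),&\theta^2\ge1/2.\end{cases}\tag{10}$$

Against the pool $|\theta|\le1$, numerical integration in (8) gives $\mathcal R_T-\ln T\to-1.40$ to two decimals. Inequality (19) of [20] gives $\ln(T+1)+1$.

## 4 Regression: proofs

We write $\rho=1/\ln T$ and take $T$ large. The letters $c$ and $C$ denote positive constants depending only on $\mathcal X$ and $\varphi$.

In Subsections 4.2–4.4 we assume $X=1$. This loses no generality: dividing the signals by $X$ and multiplying $\theta$ by $X$ changes $V_T$ by a constant factor and leaves (8) and (9) unchanged.

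### 4.1 Upper bounds I: Proof of Theorem 1

Dividing $y_t$, $\theta$ and $m$ by $Y$, we may take $Y=1$. We treat DR and the variant of Remark 1 together. Let $P_t$ and $b_t$ be the values of $A^{-1}$ and $b$ after trial $t$, and put $v_t=x_t'P_{t-1}x_t$ and $z_t=\theta\cdot x_t$. By the Sherman–Morrison formula,

$$x_t'P_tx_t=\frac{v_t}{1+\alpha_tv_t},\qquad P_{t-1}-P_t=\alpha_t(1+\alpha_tv_t)\,P_tx_tx_t'P_t.$$

The factor $1+\alpha_tv_t$ equals $1+h_t$ for DR and $e^{h_t}$ for the variant. In both cases $x_t'P_tx_t=h_t$ and $\alpha_t(1+\alpha_tv_t)\ge1$, with equality for DR. Since $\gamma_t=b_{t-1}'P_tx_t$,

$$b_t'P_tb_t=b_{t-1}'P_tb_{t-1}+2y_t\gamma_t+y_t^2h_t\le b_{t-1}'P_{t-1}b_{t-1}-\gamma_t^2+2y_t\gamma_t+h_t.$$

Sum over $t$, and use $b_0'P_0b_0=a\|m\|^2$ and $b_T'P_Tb_T\ge2\theta'b_T-\theta'P_T^{-1}\theta$. The result is

$$\sum_{t=1}^T(y_t-\gamma_t)^2\le L_T(\theta)+a\|\theta-m\|^2+\sum_{t=1}^T\bigl(h_t-(1-\alpha_t)z_t^2\bigr).\tag{11}$$

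For the variant, $h_t$ is the increment of $\ln\det P_t^{-1}$, and (4) follows.

For DR that increment is $\ln(1+h_t)$, and

$$h_t-(1-\alpha_t)z_t^2=(1-z_t^2)\frac{h_t}{1+h_t}+\frac{h_t^2}{1+h_t}\le(1-z_t^2)^+\ln(1+h_t)+h_t^2.$$

Apply Lemma 1 with $B_0=aI$, $s_t=\sqrt{\alpha_t}\,x_t$ and $u_t=z_t^2$. As $\alpha_t\le1$, the first terms on the right sum to at most the integral in (3). For the second terms,

$$\sum_th_t^2\le X^2\sum_t\|P_tx_t\|^2=X^2\operatorname{tr}(P_0-P_T)\le nX^2/a.$$

This proves (3). Its right-hand side depends on $m$ only through $a\|\theta-m\|^2$, so the claim about the ADR follows from (2). ∎

### 4.2 Upper bounds II: Proof of Theorem 2

For $\epsilon\in[0,1]$ define $W_\epsilon$ as in (6), with $\epsilon I+M_\mu$ in place of $M_\mu$. The eigenvalues of $M_\mu$ lie in $[0,1]$, so $W_\epsilon\le n\ln2$. We will need the following semicontinuity:

$$\text{if }\theta_k\to\theta\text{ and }\epsilon_k\to0,\text{ then }\limsup_kW_{\epsilon_k}(\theta_k)\le W(\theta).\tag{12}$$

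To see this, choose nearly optimal $\mu_k$. Pass to a subsequence along which the upper limit is attained and $\mu_k$ converges weakly to some $\mu$. Then $M_{\mu_k}(\theta_k,u)\to M_\mu(\theta,u)$ whenever $\mu\{x:(\theta\cdot x)^2=u\}=0$, which excludes only countably many $u$. The reverse Fatou lemma gives (12). In particular, $W$ is measurable.

For $\delta,\epsilon\in(0,1]$ put

$$\psi(m)=\sup_{\theta:\,\|\theta-m\|<\delta}e^{(W_\epsilon(\theta)-\varphi(\theta))/2},\qquad Z=\int\psi(m)\,dm.$$

The function $\psi$ is lower semicontinuous, positive near $0$, and at most $Ce^{-c\|m\|}$. Hence $0<Z<\infty$.

**Lemma 2** *Let $a\delta^2>n$ and let $Q$ have density $\psi/Z$. At every trial $T\ge a/\epsilon$, the regret of $\mathrm{ADR}(a,Q)$ is at most*

$$n\ln\frac T{2\pi}+2\ln Z+\frac na-2\ln\Bigl(1-\frac n{a\delta^2}\Bigr).$$

**Proof** Fix $\theta$ with $\varphi(\theta)<\infty$. Taking $\mu$ to be the empirical distribution of the signals shows that the integral in (3) is at most $n\ln(T/a)+W_\epsilon(\theta)$. Restricting to $\|m-\theta\|<\delta$ and applying Chebyshev's inequality to the Gaussian distribution,

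$$\int e^{-a\|\theta-m\|^2/2}Q(dm)\ge\frac1Ze^{(W_\epsilon(\theta)-\varphi(\theta))/2}\Bigl(\frac{2\pi}a\Bigr)^{n/2}\Bigl(1-\frac n{a\delta^2}\Bigr).$$

Substitute both estimates into Theorem 1. ∎

It remains to estimate $Z$ in the three cases.

**Part (a).** The function $f(\theta,u)$ is non-increasing in $u$ and vanishes for $u\ge\|\theta\|^2$. Put $F_r(\theta)=\int_r^\infty f(\theta,u)\,du$. For $s>0$,

$$f(s\theta,u)=f(\theta,u/s^2),\qquad F_r(s\theta)=s^2F_{r/s^2}(\theta).\tag{13}$$

If $\|m-\theta\|\le\sqrt\rho$ and $u\ge\rho$, then $\mathcal X(\theta,u)\subseteq\mathcal X(m/2,u)$. So the $\sqrt\rho$-neighbourhood of $\Theta_T$ lies in $2\Theta_T$. By scaling, for $j\ge1$,

$$\text{the }\sqrt\rho\text{-neighbourhood of }j\Theta_T\text{ lies in }2j\Theta_T.\tag{14}$$

Take $\delta=\sqrt\rho$, $\epsilon=T^{-1/2}$ and $a=2n\ln T$. The Cauchy–Binet formula and $\Delta(\mathcal X)\le1$ give

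$$\det M_\mu(\theta,u)\le\Delta(\mathcal X(\theta,u))^2\le e^{-2f(\theta,u)}.$$

Also $\det(\epsilon I+M_\mu)\le\det M_\mu+(2^n-1)\epsilon$. Therefore

$$W_\epsilon(\theta)\le n\ln2-H(\theta),\qquad H(\theta)=\int_0^1\min\Bigl(2f(\theta,u),\frac1{2\rho}\Bigr)du.$$

Put $k=1+H(\theta)$, $l=1+\|\theta\|$ and $j=\lceil l\sqrt{2k}\rceil$. We claim that $\theta\in j\Theta_T$. Clearly $\|\theta\|\le j$, so by (13) it suffices to show $F_{j^2\rho}(\theta)\le j^2$.

If $2k\rho\ge1$, then $j^2\rho\ge\|\theta\|^2$ and the left-hand side is $0$. Otherwise consider $u\in[2k\rho,1]$. By monotonicity, the integrand of $H$ at $u$ is at most $H(\theta)/u<1/(2\rho)$, so it equals $2f(\theta,u)$. Hence $\int_{2k\rho}^1f(\theta,u)\,du\le k/2$ and $f(\theta,1)\le k/2$, which gives

$$F_{j^2\rho}(\theta)\le F_{2k\rho}(\theta)\le kl^2/2\le j^2.$$

This proves the claim. By the growth assumption on $\varphi$,

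$$e^{(W_\epsilon(\theta)-\varphi(\theta))/2}\le Ce^{-k/2-cl}\le Cj^{-n-2}.$$

Together with (14), this yields $\psi\le C\sum_{j\ge1}j^{-n-2}\mathbf 1_{2j\Theta_T}$. So $Z\le CV_T$, and Lemma 2 gives (7).

**Part (b).** Take $\epsilon=\delta<1/n$ and $a=\delta^{-3}$. By (12),

$$\limsup_{\delta\to0}\psi(m)\le e^{(W(m)-\varphi(m))/2}$$

at every continuity point $m$ of $\varphi$. By the reverse Fatou lemma, $\limsup_{\delta\to0}Z$ is at most the integral in (8). Now let first $T\to\infty$ and then $\delta\to0$ in Lemma 2.

The integral is finite because $W\le0$. To see that it is positive, let $\mu$ be the distribution of $sx$, where $s$ and $x$ are independent and uniform on $[0,1]$ and on a basis contained in $\mathcal X$, respectively. Then

$$M_\mu(\theta,u)\succeq c\,u^{3/2}(1+\|\theta\|)^{-3}I\qquad(u\le1),$$

so $W$ is finite everywhere.

**Part (c).** Let $\nu(\theta,u)$ be the codimension of the span of $\mathcal X(\theta,u)$. Every basis in $\mathcal X$ has at least $\nu(\theta,u)$ elements outside this slab. The basis chosen greedily in order of increasing $|\theta\cdot x|$ has exactly that many, for all $u$. Hence

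$$\int_0^\infty\nu(\theta,u)\,du=\omega(\theta),\qquad\int_0^1\nu(\theta,u)\,du\ge\min(\omega(\theta),1).\tag{15}$$

The function $\omega$ is continuous, homogeneous of degree $2$, and at least $c\|\theta\|^2$. So the integral in (9) is positive and finite.

Take $\delta=\rho$, $a=\ln^3T$ and $\epsilon=a/T$, and put

$$\Lambda=\ln(1/\epsilon)-n\ln2+W(0)\sim\ln T.$$

The quantity $\ln\det(\epsilon I+M_\mu(\theta,u))$ is at most $W_\epsilon(0)$, and also at most $n\ln2-\nu(\theta,u)\ln(1/\epsilon)$. Using the first bound when $\nu=0$ and the second when $\nu\ge1$, we see that it is at most $W_\epsilon(0)-\Lambda\nu(\theta,u)$. By (15),

$$\psi(m)\le e^{W_\epsilon(0)/2}\Bigl(\sup_{\|\theta-m\|<\delta}e^{-\Lambda\omega(\theta)/2}+Ce^{-\Lambda/2-c\|m\|}\Bigr).$$

Substitute $m=w/\sqrt\Lambda$ in the integral of the first term. Since $\delta\sqrt\Lambda\to0$, dominated convergence and (12) give

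$$Z\le(1+o(1))\,e^{W(0)/2}\Lambda^{-n/2}\int e^{-\omega(w)/2}dw,$$

and Lemma 2 gives (9). ∎

**Proof of Remark 2.** For fixed $\delta$, the strategy in part (b) does not depend on $T$. For the second claim, let $T_k=2^{2^k}$ with $k$ large. By Lemma 2, the strategy of part (a) tuned to $T_k$ has regret at most $n\ln T+2\ln V_{T_k}+C$ for all $T\ge T_k$. For $T\le T_{k+1}$, (13) gives $\Theta_{T_k}\subseteq\sqrt2\,\Theta_T$. Merge these strategies by (2) with weights $1/(k(k+1))$. ∎

### 4.3 Lower bounds I: Nature's two stages

For each $T$, fix a strategy for Statistician whose worst-case regret at trial $T$ is at most $\mathcal R_T+1/T$. We keep accounts by means of ridge regression:

$$A_t=I+\sum_{i\le t}x_ix_i',\qquad\hat\theta_t=A_t^{-1}\sum_{i\le t}y_ix_i,$$

$$L_t^*=L_t(\hat\theta_t)+\|\hat\theta_t\|^2,\qquad R_t=L_t(\text{Statistician})-L_t^*.$$

Completing the square gives

$$L_t(\theta)+\|\theta\|^2=L_t^*+(\theta-\hat\theta_t)'A_t(\theta-\hat\theta_t).\tag{16}$$

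**The first stage.** A *probe* of length $\tau<T$ is a rule that, for $t\le\tau$, selects a signal $x_t\in\mathcal X$ and a number $p_t\in[-1/2,1/2]$ as functions of $y_1,\dots,y_{t-1}\in\{-1,1\}$.

Call $\theta$ *admissible* if $z_t=\theta\cdot x_t$ always lies in $[-1/2,1/2]$. For such $\theta$, let $\mathbf P_\theta$ be the distribution under which $y_t\in\{-1,1\}$ has conditional mean $z_t$. Define

$$D=\ln\det A_\tau-R_\tau,\qquad\xi_t=\int_{z_t}^{p_t}\frac{s^2(y_t-s)}{1-s^2}\,ds,\qquad\Xi_\theta=\sum_{t\le\tau}\xi_t,$$

$$g_T(\theta)=\mathbf E_\theta\exp\Bigl(\Xi_\theta+\tfrac12\bigl(D+\mathcal R_T-n\ln T-\|\theta\|^2\bigr)\Bigr).$$

For inadmissible $\theta$ put $g_T(\theta)=0$.

**Lemma 3** *For every probe,*

$$\mathcal R_T\ge n\ln\frac T{2\pi}+2\ln\int g_T(\theta)\,d\theta.$$

**Proof** Let $\mathbf P$ be the distribution under which $y_t\in\{-1,1\}$ has conditional mean $p_t$, and put $L_\tau(p)=\sum_{t\le\tau}(y_t-p_t)^2$. With $d=\gamma_t-p_t$,

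$$\tfrac12\bigl((y_t-p_t)^2-(y_t-\gamma_t)^2\bigr)=(y_t-p_t)d-d^2/2.$$

By Hoeffding's lemma, the exponential of this has conditional expectation at most $1$. Hence

$$\mathbf E\exp\tfrac12\bigl(L_\tau(p)-L_\tau(\text{Statistician})\bigr)\le1.$$

By (16), on every sequence of responses,

$$\int\exp\tfrac12\bigl(\ln\det A_\tau+L_\tau^*-L_\tau(\theta)-\|\theta\|^2\bigr)\,d\theta=(2\pi)^{n/2}.$$

Inserting this identity under the expectation, we obtain

$$\int\mathbf E\exp\tfrac12\bigl(L_\tau(p)-L_\tau(\theta)+D-\|\theta\|^2\bigr)\,d\theta\le(2\pi)^{n/2}.$$

For admissible $\theta$ we have $d\mathbf P/d\mathbf P_\theta=\prod_t(1+y_tp_t)/(1+y_tz_t)$. Moreover, for $y=\pm1$,

$$\frac d{ds}\Bigl(\tfrac12(y-s)^2+\ln(1+ys)\Bigr)=\frac{s^2(y-s)}{1-s^2}.$$

So the last integrand equals $\mathbf E_\theta\exp(\Xi_\theta+\frac12(D-\|\theta\|^2))$. Discard the inadmissible $\theta$ and rearrange. ∎

Our probes consist of blocks. A *block* $(x,N,r)$, where $r\le1/2$, repeats the signal $x$ for $N$ trials. Its $p_t$ is the average of the earlier responses in the block ($0$ at its first trial), clipped to $[-r,r]$. The signal of a block may depend on the past, but $N$ and $r$ may not.

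**Lemma 4** *Let $K$ be the sum of $r^2(2+\ln N)$ over the blocks of a probe. For admissible $\theta$, let $\Xi_\theta^\circ$ be the sum of $\xi_t$ over the blocks with $|\theta\cdot x|\le r$. Then $\mathbf E_\theta|\Xi_\theta^\circ|\le\sqrt K+K$.*

**Proof** In such a block clipping does not increase $|p_t-z_t|$. So, conditionally on the earlier blocks, the expectation of $\sum(p_t-z_t)^2$ over the block is at most $1+\sum_{i<N}1/i\le2+\ln N$. Write

$$\xi_t=(y_t-z_t)\int_{z_t}^{p_t}\frac{s^2}{1-s^2}\,ds-\int_{z_t}^{p_t}\frac{s^2(s-z_t)}{1-s^2}\,ds.$$

The two integrals are bounded in absolute value by $r|p_t-z_t|$ and $r^2(p_t-z_t)^2$, respectively. Whether a block is counted is known at its start. Hence the first terms form a martingale with second moment at most $K$, and the second terms have expected absolute sum at most $K$. ∎

**The second stage.** A *design* is a list of $T-\tau$ signals from $\mathcal X$.

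**Lemma 5** *Suppose that $\tau\ge1$ trials have been played and $A_\tau\succeq\lambda I$, where $\lambda\ge4/\eta$ and $0<\eta\le1$. Let $\vartheta\in\mathbb R^n$, $\kappa\ge0$, and let every signal $x$ of a design satisfy*

$$|\vartheta\cdot x|\le1,\qquad|\hat\theta_\tau\cdot x|\le1-\eta,\qquad(\hat\theta_\tau\cdot x)^2\le(\vartheta\cdot x)^2+\kappa.$$

*Let $G(u)$ be the sum of $xx'$ over the signals of the design with $(\vartheta\cdot x)^2\le u$, and put*

$$\Gamma=\int_0^1\ln\det(\lambda I+G(u))\,du.$$

*Then, for some $\tilde\theta$ with $\|\tilde\theta-\hat\theta_\tau\|\le\eta$,*

$$D+\mathcal R_T\ge\Gamma+\|\tilde\theta\|^2-\varphi(\tilde\theta)-\Bigl(\kappa+\frac{6n}{\lambda\eta^2}\Bigr)n\ln(1+T)-\frac1T.\tag{17}$$

**Proof** Nature presents the design in order of increasing $|\vartheta\cdot x|$. For $t>\tau$ put $p_t=\hat\theta_{t-1}\cdot x_t$, $v_t=x_t'A_{t-1}^{-1}x_t$ and $\ell_t=\ln(1+v_t)$. From (16) and the Sherman–Morrison formula,

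$$L_t^*-L_{t-1}^*=\frac{(y_t-p_t)^2}{1+v_t},\qquad\hat\theta_t-\hat\theta_{t-1}=(y_t-p_t)A_t^{-1}x_t.$$

Both $\|A_t^{-1}x_t\|^2$ and $v_t^2/(1+v_t)$ are at most

$$\frac{\|A_{t-1}^{-1}x_t\|^2}{1+v_t}=\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1},$$

so each of them sums over $t>\tau$ to at most $n/\lambda$.

While $\|\hat\theta_{t-1}-\hat\theta_\tau\|\le\eta/2$, Nature draws $y_t\in\{-1,1\}$ with mean $p_t$. Otherwise she plays $y_t=p_t$, which freezes $\hat\theta_t$ for good. A step of $\hat\theta_t$ has length at most $2/\lambda\le\eta/2$. By induction, $\|\hat\theta_t-\hat\theta_\tau\|\le\eta$ and $|p_t|\le1$ throughout, so these moves are legal.

The process $\hat\theta_t$ is a martingale with $\mathbf E\|\hat\theta_t-\hat\theta_\tau\|^2\le n/\lambda$. Thus $\mathbf Ep_t^2\le(\hat\theta_\tau\cdot x_t)^2+n/\lambda$, and freezing has probability at most $4n/(\lambda\eta^2)$. Consequently

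$$1\ge\mathbf E(y_t-p_t)^2\ge1-(\vartheta\cdot x_t)^2-\kappa-\frac{5n}{\lambda\eta^2}.$$

Statistician's expected loss at trial $t$ is at least $\mathbf E(y_t-p_t)^2$. Since $v_t$ is not random and $0\le\ell_t-v_t/(1+v_t)\le v_t^2/(1+v_t)$,

$$\mathbf E(R_t-R_{t-1})\ge\frac{v_t}{1+v_t}\,\mathbf E(y_t-p_t)^2\ge\ell_t\,\mathbf E(y_t-p_t)^2-\frac{v_t^2}{1+v_t}.$$

Sum over $t>\tau$, using $\sum\ell_t\le n\ln(1+T)$ and the equality case of Lemma 1 with $B_0=A_\tau$:

$$D+\mathbf ER_T\ge\Gamma-\Bigl(\kappa+\frac{6n}{\lambda\eta^2}\Bigr)n\ln(1+T).$$

Choose a realization with $R_T\ge\mathbf ER_T$ and let $\tilde\theta=\hat\theta_T$. Statistician's guarantee gives $R_T\le\mathcal R_T+1/T+\varphi(\tilde\theta)-\|\tilde\theta\|^2$, and (17) follows. ∎

The number $D$ is determined by the first $\tau$ trials, and (17) holds for every design satisfying the conditions. When estimating $g_T(\theta)$ we are therefore free to choose a design that depends on $\theta$.

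### 4.4 Lower bounds II: Proof of Theorem 3

We will use the identity

$$\hat\theta_\tau-\theta=A_\tau^{-1}\Bigl(\sum_{t\le\tau}(y_t-z_t)x_t-\theta\Bigr).\tag{18}$$

If the signals of the probe are non-random and $A_\tau\succeq\lambda I$, it gives

$$\mathbf E_\theta\|\hat\theta_\tau-\theta\|^2\le n/\lambda+\|\theta\|^2/\lambda^2.\tag{19}$$

Such probes suffice for (b) and (c), so we treat these parts first. Fix a basis $e_1,\dots,e_n$ contained in $\mathcal X$.

**Part (b).** Use the blocks $(\rho e_i,\lceil\rho T\rceil,\rho^{2/3})$, $i=1,\dots,n$. Then $\tau=o(T)$, $K\to0$, and $A_\tau\succeq\lambda I$ with $\lambda=c\rho^3T$. Put $\eta=T^{-1/4}$.

Fix a continuity point $\theta$ of $\varphi$ with $\varphi(\theta)<\infty$. For large $T$ it is admissible and all blocks are counted in Lemma 4, so $\Xi_\theta\to0$ in probability. By (19), $\|\hat\theta_\tau-\theta\|\le\eta$ with probability tending to $1$.

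Take $\vartheta=\theta$ and any $\mu$ for which $w=\int_0^1\ln\det M_\mu(\theta,u)\,du$ is finite. If the design is an independent sample from $\mu$, then for each $u$ the Frobenius norm of $G(u)-(T-\tau)M_\mu(\theta,u)$ has second moment at most $T$. So for some sample this norm exceeds $T^{2/3}$ only on a set of $u\in[0,1]$ of measure at most $T^{-1/3}$.

In that sample, replace by $0$ every signal with $|\theta\cdot x|>1-2\eta$. This affects $G(u)$ only for $u>1-4\eta$. Since $\lambda\ge T^{2/3}$, outside a set of measure $O(T^{-1/4})$ we have

$$\lambda I+G(u)\succeq(T-\tau)M_\mu(\theta,u).$$

On the exceptional set, $\ln\det(\lambda I+G(u))\ge0\ge\ln\det M_\mu(\theta,u)$. Hence $\Gamma\ge n\ln T+w-o(1)$.

When $\|\hat\theta_\tau-\theta\|\le\eta$, Lemma 5 applies with $\kappa=3\eta$, and $\|\tilde\theta-\theta\|\le2\eta$. It gives

$$D+\mathcal R_T-n\ln T-\|\theta\|^2\ge w-\varphi(\theta)-o(1).$$

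As $\mu$ was arbitrary, $\liminf_Tg_T(\theta)\ge e^{(W(\theta)-\varphi(\theta))/2}$ for almost all $\theta$. Fatou's lemma and Lemma 3 give the reverse of (8).

**Part (c).** Use the blocks $(e_i,\lceil\ln^4T\rceil,\rho^{1/4})$. Then $K\to0$ and $A_\tau\succeq\lambda I$ with $\lambda=c\ln^4T$. Put $\eta=\rho$, fix $w\in\mathbb R^n$, and let $\vartheta=\theta=\sqrt\rho\,w$. As before, $\Xi_\theta\to0$ in probability, and $\|\hat\theta_\tau-\theta\|\le\eta$ with probability tending to $1$. On the latter event Lemma 5 applies to every design, with $\kappa=O(\rho^{3/2})$, and the last two terms of (17) are $o(1)$.

Choose a design in which every signal of $\mathcal X$ occurs at least $\rho T$ times and whose frequencies converge to a distribution attaining $W(0)$. For $u\ge\|\theta\|^2$,

$$\ln\det(\lambda I+G(u))\ge n\ln T+W(0)-o(1).$$

For smaller $u$, the non-zero eigenvalues of $G(u)$ are at least $c\rho T$, because $\mathcal X$ has finitely many subsets. So there

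$$\ln\det(\lambda I+G(u))\ge(n-\nu(\theta,u))\ln T-O(\ln\ln T).$$

Now $\|\theta\|^2=O(\rho)$ and $\omega(\theta)\ln T=\omega(w)$, so (15) gives

$$\Gamma\ge n\ln T+W(0)-\omega(w)-o(1).$$

Since $\tilde\theta\to0$, we have $\varphi(\tilde\theta)\to0$. Therefore $\liminf_Tg_T(\sqrt\rho\,w)\ge e^{(W(0)-\omega(w))/2}$. Substituting $d\theta=\rho^{n/2}dw$ in Lemma 3 and applying Fatou's lemma gives the reverse of (9).

**Part (a).** Fix $s\in(0,1/6]$ such that $\varphi\le1$ on the ball of radius $3s$. We will construct a probe for which $g_T\ge c$ on $s\Theta_T$. By Lemma 3, this gives the reverse of (7). The probe has to find signals nearly orthogonal to $\theta$ without knowing $\theta$, and it does so by elimination.

*The probe.* Put

$$N_{j+1}=N_j^2,\qquad\epsilon_j=nN_j^{-1/2}\ln N_j,\qquad r_1=\tfrac12,\qquad r_{j+1}=\sqrt\rho+2\epsilon_j.$$

Here $N_1\ge8$ is a constant integer so large that all $\epsilon_j\le1/8$ and $2n\sum_je^{-(\ln N_j)^2/2}\le1/4$. Let $J$ be the first index with $N_J\ge T^{1/4}$. For large $T$ we have $r_j\le1/2$, $N_J<T^{1/2}$ and $\sum_{j\le J}\ln N_j\le\ln T$.

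Start from $S_1=\mathcal X$. In round $j=1,\dots,J$, choose a basis $B_j\subseteq S_j$ attaining $\Delta(S_j)$, and play the block $(x,N_j,r_j)$ for each $x\in B_j$. Let $\theta_j$ be the vector such that, for each $x\in B_j$, $\theta_j\cdot x$ is the average response in the block of $x$. Put

$$S_{j+1}=\{x\in S_j:|\theta_j\cdot x|\le\sqrt\rho+\epsilon_j\}$$

if this set spans $\mathbb R^n$, and $S_{j+1}=S_j$ otherwise.

The length of the probe is $\tau\le2n\sqrt T\le T/2$. Moreover $K\le C$, because $r_{j+1}^2\le2\rho+8\epsilon_j^2$, $\rho\sum_{j\le J}\ln N_j\le1$ and $\sum_j\epsilon_j^2\ln N_{j+1}<\infty$.

*Its outcome.* Let $\theta=s\vartheta$ with $\vartheta\in\Theta_T$. This $\theta$ is admissible, and all estimates below are uniform in $\vartheta$. By (13), monotonicity and $F_\rho(\vartheta)\le1$,

$$f(\theta,\rho)\le f(\vartheta,36\rho)\le\frac1{35\rho},\qquad\text{so}\qquad\Delta(\mathcal X(\theta,\rho))\ge cT^{-1/35}.\tag{20}$$

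Let $E$ be the event that $|\sum(y_t-z_t)|\le\sqrt{N_j}\ln N_j$ in every block of every round $j$. By Hoeffding's inequality, $\mathbf P_\theta(E)\ge3/4$.

By Cramer's rule and the maximality of $B_j$, every $x\in S_j$ is a linear combination of $B_j$ with coefficients in $[-1,1]$. So on $E$ we have $|(\theta_j-\theta)\cdot x|\le\epsilon_j$ for all $x\in S_j$. The slab $\mathcal X(\theta,\rho)$ spans $\mathbb R^n$ by (20), and induction on $j$ gives

$$\mathcal X(\theta,\rho)\subseteq S_j\subseteq\mathcal X(\theta,r_j^2)\qquad\text{on }E.$$

By the second inclusion, $\Xi_\theta=\Xi_\theta^\circ$ on $E$. Lemma 4 and Markov's inequality then give

$$\mathbf P_\theta(E\text{ and }\Xi_\theta\ge-C)\ge1/2.\tag{21}$$

By the first inclusion and (20), $|\det B_J|\ge cT^{-1/35}$ on $E$. The eigenvalues of $\sum_{x\in B_J}xx'$ are at most $n$, so the smallest is at least $cT^{-2/35}$. As $1/4-2/35>1/6$, we get $A_\tau\succeq\lambda I$ with $\lambda=T^{1/6}$.

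For $x\in B_j$ we have $A_\tau\succeq N_jxx'$, whence $\|A_\tau^{-1/2}x\|\le N_j^{-1/2}$. Splitting the sum in (18) into blocks, we find that on $E$

$$\|\hat\theta_\tau-\theta\|\le\lambda^{-1/2}(n\ln T+1)\le T^{-1/13}.$$

Thus on $E$ Lemma 5 applies to $\vartheta$ and every design, with $\eta=s$ and $\kappa=2T^{-2/13}$. Since $\|\tilde\theta\|\le3s$, it gives

$$D+\mathcal R_T\ge\Gamma-C.\tag{22}$$

*The design.* For every $k\ge1$ with $2^{-k}>\rho$, take a basis attaining $\Delta(\mathcal X(\vartheta,2^{-k}))$; this number is positive because $F_\rho(\vartheta)<\infty$. Repeat each element of the basis $\lfloor2^{-k}T/(2n)\rfloor$ times. This uses at most $T/2$ signals, and the remaining ones are arbitrary.

For $2\rho<u<1$, choosing $k$ with $u/2<2^{-k}\le u$ shows that

$$\ln\det(\lambda I+G(u))\ge n\ln\frac{uT}{8n}+2\ln\Delta(\mathcal X)-2f(\vartheta,u/2).$$

For smaller $u$ the left-hand side is non-negative. Integrating,

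$$\Gamma\ge(1-2\rho)n\ln T-C-4F_\rho(\vartheta)\ge n\ln T-C.$$

Together with (21) and (22), this gives $g_T(\theta)\ge c$. ∎

### 4.5 Derivation of the examples

**Boolean signals.** If the three non-zero signals in $\{0,1\}^2$ have probabilities $\mu_1,\mu_2,\mu_3$, then

$$\det M_\mu(0,u)=\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3,$$

so $W(0)=-\ln3$. The function $\omega$ is the sum of the two smallest among $\theta_1^2$, $\theta_2^2$ and $(\theta_1+\theta_2)^2$. The last of these is the largest exactly when $\theta_1\theta_2\ge0$, and that region contributes $\pi$ to $\int e^{-\omega/2}$. The other two regions contribute the same, by unimodular changes of variables. The constant in (9) is thus $-\ln3+2\ln(3/2)=\ln(3/4)$.

**Cantor sets.** Here $\Delta$ of a slab is the diameter of the corresponding set of values $s$. The $\epsilon$-neighbourhood of $\mathcal C$ has length of exact order $\epsilon^{1-\beta}$.

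If $\theta\in\Theta_T$, the slab $\mathcal X(\theta,4\rho)$ is non-empty. So $|\theta_2|\le1$ and $\theta_1$ is within $2\sqrt\rho$ of $-\theta_2\mathcal C$, which gives $V_T\le C\rho^{(1-\beta)/2}$.

Conversely, let $q/4\le\theta_2\le q/2$ and $|\theta_1+\theta_2s_0|\le\sqrt\rho/2$ for some $s_0\in\mathcal C$. For $\rho\le u\le1$, the slab contains all $s\in\mathcal C$ with $|s-s_0|\le\sqrt u/q$. These include the endpoints of an interval of the Cantor construction of length at least $\sqrt u$. So $f(\theta,u)\le\frac12\ln^+(1/u)$ for $u\ge\rho$, and $\theta\in\Theta_T$. Hence $V_T\ge c\rho^{(1-\beta)/2}$.

**Polynomials.** Take a polynomial of degree $d$ with $d$ simple roots in $(-1,1)$, and a small closed ball $U$ around its vector of coefficients. For $\theta\in U$ the roots stay uniformly separated from each other and from $\pm1$.

The slab $\mathcal X(\theta,u)$ contains the signals at these roots and at one more point, at distance $c\min(\sqrt u,1)$ from one of them. Vandermonde's formula gives $f(\theta,u)\le C+\frac12\ln^+(1/u)$, and $f(\theta,u)=0$ for $u\ge C$. So $F_0$ is bounded on $U$. By (13), a fixed multiple of $U$ lies in every $\Theta_T$, and $V_T\ge c$.

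**The interval.** Clearly $W(0)=0$. For $\theta\ne0$ put $\sigma=\min(\theta^2,1/2)$ and

$$\chi(u)=\begin{cases}u^2,&u<\sigma,\\\sigma(1-\sigma),&u\ge\sigma.\end{cases}$$

For $0<w\le\min(\theta^2,1)$, the quantity $w\int_w^1du/\chi(u)$ equals $1$ if $w\le\sigma$, and $4w(1-w)\le1$ otherwise. By Jensen's inequality and Fubini's theorem, for every $\mu$,

$$\int_0^1\ln\frac{\theta^2M_\mu(\theta,u)}{\chi(u)}\,du\le\ln\int_0^1\frac{\theta^2M_\mu(\theta,u)}{\chi(u)}\,du\le0.$$

We have $\theta^2M_\mu=\chi$ when the distribution of $(\theta x)^2$ has density $2$ on $[0,\sigma]$ and an atom of mass $1-2\sigma$ at $\sigma$. Hence $W(\theta)=\int_0^1\ln\chi(u)\,du-\ln\theta^2$, which is (10).

## 5 Review of literature

### 5.1 Competitive on-line regression

Bound (1) is due to Vovk [20] and Azoury and Warmuth [3]. Freund [8] studied the choice of prior in the absence of signals.

The closest predecessor of Theorems 2 and 3 is the work of Takimoto and Warmuth [19]. For a constant signal and no penalty they found the minimax regret $\ln T-\ln\ln T+o(1)$. They also showed that rules with fixed shrinkage, such as the AAR, attain only $\ln T-O(1)$. Formula (9) with $\mathcal X=\{1\}$ agrees with their value.

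Bartlett, Koolen, Malek, Takimoto and Warmuth [4] found the minimax strategy when the signals are known in advance and satisfy certain conditions. Malek and Bartlett [15] ran its recursion forwards and proved it optimal against a Nature subject to additional constraints. The recursion in DR and the telescoping argument behind (11) come from these two papers. What we add on the upper side is the integral form (3) and its combination with a prior over the centres.

For signals known in advance and no penalty, Gaillard, Gerchinovitz, Huard and Stoltz [9] placed the minimax regret between

$$n(\ln T-\ln\ln T-\ln n-3)\qquad\text{and}\qquad n\ln(1+T/n)+n.$$

Our results resolve the corresponding gap of order $n\ln\ln T$ in the penalized game with adaptive signals: both extremes occur, and so do intermediate values.

Chen, Qian, Rakhlin and Zhivotovskiy [5] recently proved that, without a penalty and with unrestricted adaptive signals, the regret can be $O(\ln T)$ for $n=1$ but cannot be sublinear for $n\ge2$. So Theorem 2(a) needs some penalty. Other refinements of (1) concern $L_1$-balls in high dimension [10] and sequences on which the competitor's loss is small [16].

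To our knowledge, the minimax regret against signals chosen freely from a given set was not previously known to within $O(1)$ for general compact sets, or to within $o(1)$ for balls or general finite sets.

### 5.2 Statistics and information theory

Formula (8) is a square-loss counterpart of the log-loss formulas of Clarke and Barron [7] and Rissanen [17], with $e^{W/2}$ in the role of Jeffreys's prior. For the log loss with signals, see Jacquet, Shamir and Szpankowski [11] and Liu, Attias and Roy [14].

Lemma 3 is modelled on Shtarkov's argument [18], and the supermartingale in its proof is familiar from defensive forecasting [6]. Drawing responses whose mean is a shrunken empirical estimate, as in Lemma 5, goes back to the lower bounds in [20] and [1]. The probe in part (a) adapts phased elimination from linear bandits [13], using the barycentric spanners of Awerbuch and Kleinberg [2].

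## 6 Discussion

The results have several limitations. The error terms in Theorems 2 and 3 are for a fixed set $\mathcal X$, and we claim no uniformity in the dimension. DR is as cheap as the AAR, but the optimal priors require $n$-dimensional integration, for which we offer no efficient method. We have not optimized the cost of an unknown horizon in Remark 2.

Finally, for sets that are neither finite nor star-shaped, such as a sphere, we determine the minimax regret only to within $O(1)$. The exact formulas rest on probes for which $\Xi_\theta$ tends to zero, and in general we can only keep it bounded. Finding the constant term for such sets remains open.
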